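\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,colonequals}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\Pi}
\newcommand{\eps}{\varepsilon}

\title{On the Nonconvergence of Adam, via Repeated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Heilman and Mohanty that projected Adam can have nonzero average regret for all $\beta_1,\beta_2\in[0,1)$, with gradients of absolute value between $1$ and $3$. We alternate long runs of the slopes $3$ and $-1$. On each run Adam agrees with its memoryless version up to a bounded total error, so no limit cycle needs to be computed or perturbed. The limiting average regret is independent of $\beta_1,\beta_2$. The same proof covers AdamW, NAdam, Adan, AdaMax and Muon.
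\end{abstract}

\maketitle

\section{Introduction}

An online optimization method on $[-1,1]$ selects a point $x_t$ at each time $t\geq1$. It then pays $f_t(x_t)$ and observes $f_t'(x_t)$, where $f_t\colon[-1,1]\to\R$ is not known in advance. Its regret after $T$ steps is
\begin{equation}\label{regretdef}
R_T\colonequals\sum_{t=1}^T f_t(x_t)-\min_{x\in[-1,1]}\sum_{t=1}^T f_t(x),
\end{equation}
and one would like $R_T/T$ to tend to zero. This note concerns the failure of that property for Adam.

\begin{definition}[\textbf{Projected Adam {\cite{kingma2015adam}}}]\label{adamopt}
The parameters are $b\colonequals\beta_1\in[0,1)$, $q\colonequals\beta_2\in[0,1)$, $\eps\geq0$, and step sizes $\alpha_t>0$. Starting from $m_0=v_0=0$ and any $x_1\in[-1,1]$, set, for all $t\geq1$,
\begin{equation}\label{adameq}
g_t\colonequals f_t'(x_t),\qquad
m_t\colonequals bm_{t-1}+(1-b)g_t,\qquad
v_t\colonequals qv_{t-1}+(1-q)g_t^2,
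\end{equation}
\begin{equation}\label{adamdef}
h_t\colonequals\frac{m_t}{\sqrt{v_t}+\eps},\qquad
x_{t+1}\colonequals\proj_{[-1,1]}(x_t-\alpha_th_t).
\end{equation}
Here $\proj_J(x)$ denotes the point of the interval $J$ closest to $x$.
\end{definition}

We assume throughout that
\begin{equation}\label{steps}
\lim_{t\to\infty}\alpha_t=0,\qquad
\lim_{t\to\infty}\frac{\alpha_{t+1}}{\alpha_t}=1,\qquad
\sum_{t=1}^\infty\alpha_t=\infty.
\end{equation}

Reddi, Kale and Kumar \cite[Theorem 2]{reddi2018adam} found linear functions with $R_T/T\not\to0$ when $\beta_1<\sqrt{\beta_2}$ and $\alpha_t=\alpha/\sqrt t$. Their example uses a large slope that depends on $\beta_1,\beta_2$. Heilman and Mohanty removed both the restriction on the parameters and the need for large slopes.

\begin{theorem}[Main, {\cite[Theorem 1.5]{hm26}}]\label{thm:main}
Assume \eqref{steps}, and let $\beta_1,\beta_2\in[0,1)$ and $\eps\geq0$. There are functions $f_1,f_2,\ldots\colon[-1,1]\to\R$, with $1\leq|f_t'(x)|\leq3$ for all $t$ and $x$, on which projected Adam has $R_T/T\not\to0$.
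\end{theorem}

Their proof uses the repeating slopes $a,-1,-1$. It solves for the six limiting values of $m_t$ and $v_t$, and compares their signs and sizes at $a=2$. It then perturbs to $a=2+\delta$ and applies a projection inequality suited to the resulting sign pattern.

\subsection{Our Contribution}

We prove Theorem \ref{thm:main} with a different sequence of linear functions, for which these steps are unnecessary. When $\beta_1=\beta_2=0$, Adam has no memory and $h_t=\phi(g_t)$, where
\[
\phi(g)\colonequals\frac{g}{|g|+\eps}.
\]
A counterexample is easy to find in this case, since $\phi(3)<3\phi(1)$. To handle all other $\beta_1,\beta_2$, we \emph{repeat each slope $N$ times}. This multiplies the memoryless drift per period by $N$, while the error caused by memory stays bounded. The only fact used about $\beta_1$ and $\beta_2$ is that their geometric series converge.

The argument also gives a stronger conclusion: the limit of $R_T/T$ is a positive number independent of $\beta_1,\beta_2$. For every $\eps<3$ we may take it to be $2/3$. In the three-periodic example the limit is $2\delta/3$, and no single $\delta$ works for all $\beta_1,\beta_2$ (Remark \ref{rk:delta}). In exchange, our period depends on the parameters.

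Since the proof uses so little about Adam, the variants treated one at a time in \cite[Sections 6--10]{hm26} need no further drift calculations.

\begin{theorem}[{\cite[Theorem 1.6]{hm26}}]\label{thm:main2}
The conclusion of Theorem \ref{thm:main} is also true for NAdam, Adan, AdaMax and Muon, and for AdamW on the interval $[-4,-2]$ used in \cite{hm26}.
\end{theorem}

\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{thm:main}}{Main}}

\begin{itemize}
\item Choose $p,\ell$ such that $3p-\ell>0$ but $S\colonequals p\,\phi(3)+\ell\,\phi(-1)<0$.
\item Alternate $Np$ slopes equal to $3$ with $N\ell$ slopes equal to $-1$. Over each period the $h_t$ sum to $NS+O(1)$, which is negative for large $N$.
\item Deduce that $x_t\to1$, although the mean slope is positive and the best point is $-1$.
\end{itemize}

\subsection{Organization}

Sections \ref{secrun}, \ref{secproj} and \ref{secmain} contain the whole proof of Theorem \ref{thm:main}, and use no outside results. Section \ref{secvar} proves Theorem \ref{thm:main2}. Appendix \ref{secapp}, which is needed for neither theorem, recovers the statement about the particular slopes $2+\delta,-1,-1$ in \cite[Theorem 5.1]{hm26}. We do not revisit the separate result of \cite{hm26} on i.i.d.\ slopes.

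\subsection{Further Discussion and Related Work}

\subsubsection{Long runs}
The closest precedent for our construction is in \cite[Section 1.4.2]{hm26}. While discussing a divergence result of \cite{zhang2026adam} for unprojected Adam, Heilman and Mohanty suggest two long blocks of quadratic functions, on which $m_t/\sqrt{v_t}$ should mostly be near $-1$ and $1$ respectively. Their suggestion is a sketch and has unbounded gradients. We apply the same idea to linear functions in order to prove their main theorem. The example of \cite{reddi2018adam} also contains a long run of the slope $-1$, but its positive slope occurs only once per period.

\subsubsection{Sign descent}
When $\beta_1=\beta_2=\eps=0$, Adam is sign descent. The relation between the two methods is studied by Balles and Hennig \cite{balles18}. Ma, Wu and E \cite{ma20} obtain the sign gradient flow as the small step size limit of Adam with fixed $\beta_1,\beta_2$.

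It is well known that sign descent fails when rare large slopes are opposed by frequent small ones. Karimireddy, Rebjock, Stich and Jaggi \cite[Counterexample 1]{karimireddy19} use random slopes $4$ and $-1$ on $[-1,1]$, and they credit earlier examples of this kind to \cite{bernstein19}. Our memoryless example is a deterministic version of theirs.

\subsubsection{Other results on Adam}
The three-periodic construction and its perturbation argument are adapted to further methods in \cite[Section 6]{anon26}. That work also recovers linear regret for Adam when $\eps>0$ and $\alpha_t=\alpha/\sqrt t$. The convergence results of \cite{zhang2022adam,zhang2026adam} allow $\beta_1,\beta_2$ to be tuned to a given finite-sum problem. They do not conflict with our example, in which $N$ is chosen after $\beta_1,\beta_2$.

\section{Adam on a Run of Equal Slopes}\label{secrun}

From now on $f_t(x)=g_tx$, where the slopes $g_t$ are fixed in advance. We first bound the total effect of the past on a run of equal slopes.

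\begin{lemma}\label{lem:run}
There is a constant $C$, depending only on $b,q,\eps$, with the following property. If $g_t\in\{3,-1\}$ for all $t$, then $(h_t)$ is bounded, and whenever $g_{s+1}=\cdots=g_{s+n}=g$ with $s\geq0$,
\begin{equation}\label{runeq}
\sum_{j=1}^{n}|h_{s+j}-\phi(g)|\leq C.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{adameq} and induction, $(m_t,v_t)$ lies in $[-1,3]\times[1-q,9]$ for all $t\geq1$. So does $(g,g^2)$. On this rectangle $F(m,v)\colonequals m/(\sqrt v+\eps)$ is smooth, hence bounded and Lipschitz, say with constant $\Lambda$. In particular $h_t=F(m_t,v_t)$ is bounded. For $1\leq j\leq n$, \eqref{adameq} gives
\begin{equation}\label{forget}
m_{s+j}-g=b^j(m_s-g),\qquad v_{s+j}-g^2=q^j(v_s-g^2).
\end{equation}
Since $F(g,g^2)=\phi(g)$, we get $|h_{s+j}-\phi(g)|\leq\Lambda(4b^j+9q^j)$. Let $C$ be the sum of these bounds over all $j\geq1$.
\end{proof}

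\section{Drift with Projection}\label{secproj}

The next lemma applies to an arbitrary bounded sequence $(h_t)$, whatever the signs of its terms. It is a standard argument for a walk stopped by a barrier, as in Lindley's recursion \cite{lindley52}; compare \cite[Appendix A, Step 4]{hm26}.

\begin{lemma}\label{lem:drift}
Assume \eqref{steps}. Fix an integer $L\geq1$, and let $I_k\colonequals\{kL+1,\ldots,kL+L\}$ for $k\geq0$. Let $(h_t)$ be bounded, and suppose that for some $\eta>0$,
\begin{equation}\label{drifteq}
\sum_{t\in I_k}h_t\leq-\eta\qquad\text{for all large }k.
\end{equation}
If $x_1\in[-1,1]$ and $x_{t+1}=\proj_{[-1,1]}(x_t-\alpha_th_t)$ for all $t\geq1$, then $\lim_{t\to\infty}x_t=1$.
\end{lemma}

\begin{proof}
Define
\[
z_k\colonequals x_{kL+1},\qquad
U_k\colonequals-\sum_{t\in I_k}\alpha_th_t,\qquad
D_k\colonequals\sum_{t\in I_k}\alpha_t|h_t|.
\]
The steps in $I_k$ move the iterate a total distance of at most $D_k$, and $D_k\to0$. Let $\bar\alpha_k$ be the mean of $\alpha_t$ over $I_k$. By \eqref{steps}, $\sum_k\bar\alpha_k=\infty$ and $\alpha_t=\bar\alpha_k(1+o(1))$ uniformly for $t\in I_k$. So \eqref{drifteq} gives $U_k\geq\bar\alpha_k(\eta-o(1))$. Hence $U_k>0$ for large $k$, and $\sum_kU_k=\infty$.

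Projection can decrease a number only by sending it to $1$. If this happens at a step in $I_k$, then $z_{k+1}\geq1-D_k$. Otherwise $z_{k+1}\geq z_k+U_k$. Given $\gamma>0$, choose $K$ such that $U_k>0$ and $D_k\leq\gamma$ for all $k\geq K$. By induction,
\[
z_{k+1}\geq\min\big(1-\gamma,\ z_K+U_K+\cdots+U_k\big),\qquad\forall\,k\geq K.
\]
The right side equals $1-\gamma$ for large $k$. Thus $z_k\to1$. Since $|x_t-z_k|\leq D_k$ for $t\in I_k$, also $x_t\to1$.
\end{proof}

\section{Main Theorem}\label{secmain}

Given $\eps\geq0$, fix positive integers $p,\ell$ with
\begin{equation}\label{pldef}
3\cdot\frac{1+\eps}{3+\eps}<\frac{\ell}{p}<3.
\end{equation}
These exist because $1+\eps<3+\eps$. If $\eps<3$, we can take $p=1$ and $\ell=2$. Theorem \ref{thm:main} is contained in the following statement.

\begin{theorem}\label{thm:blocks}
Let $b,q\in[0,1)$ and $\eps\geq0$, and assume \eqref{steps} and \eqref{pldef}. There is an integer $N\geq1$, independent of the step sizes and of $x_1$, with the following property. If $f_t(x)=g_tx$ and the slopes repeat the pattern
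\begin{equation}\label{pattern}
\underbrace{3,\ldots,3}_{Np},\ \underbrace{-1,\ldots,-1}_{N\ell},
\end{equation}
then the minimum in \eqref{regretdef} is attained at $-1$ for every $T$, while projected Adam satisfies
\[
\lim_{t\to\infty}x_t=1,\qquad
\lim_{T\to\infty}\frac{R_T}{T}=\frac{2(3p-\ell)}{p+\ell}>0.
\]
\end{theorem}

\begin{proof}
We have
\[
S\colonequals p\,\phi(3)+\ell\,\phi(-1)=\frac{3p}{3+\eps}-\frac{\ell}{1+\eps}\stackrel{\eqref{pldef}}{<}0.
\]
With $C$ from Lemma \ref{lem:run}, choose $N$ such that $NS+2C\leq-1$, and let $L\colonequals N(p+\ell)$. Each period $I_k$ consists of two runs, so
\begin{equation}\label{periodsum}
\sum_{t\in I_k}h_t\stackrel{\eqref{runeq}}{\leq}NS+2C\leq-1,\qquad\forall\,k\geq0.
\end{equation}
By Lemma \ref{lem:drift}, $x_t\to1$.

Let $G_T\colonequals g_1+\cdots+g_T$. The partial sums of \eqref{pattern} first rise and then fall to $N(3p-\ell)>0$. So $G_T>0$ for all $T\geq1$, and $\sum_{t=1}^Tf_t(x)=G_Tx$ is smallest at $x=-1$. Since $x_t\to1$ and $|g_t|\leq3$,
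\begin{equation}\label{regreteq}
R_T\stackrel{\eqref{regretdef}}{=}2G_T+\sum_{t=1}^Tg_t(x_t-1)=2G_T+o(T).
\end{equation}
Finally, $G_T/T$ tends to the mean slope $(3p-\ell)/(p+\ell)$.
\end{proof}

\section{Variants of Adam}\label{secvar}

We use the definitions in \cite{hm26}. Anything not specified below is as in Definition \ref{adamopt}. RMSProp is the case $b=0$ of Adam, so it has already been covered.

\begin{itemize}
\item \emph{Bias-corrected Adam} replaces $m_t,v_t$ in \eqref{adamdef} by $\widetilde m_t\colonequals m_t/(1-b^t)$ and $\widetilde v_t\colonequals v_t/(1-q^t)$.
\item \emph{NAdam} replaces $m_t$ in \eqref{adamdef} by $bm_t+(1-b)g_t$.
\item \emph{Adan} has $h_t\colonequals(m_t+qd_t)/(\sqrt{n_t}+\eps)$, where $r\in[0,1)$, $g_0=-1$, $d_0=n_0=0$, and
\begin{align*}
d_t&\colonequals qd_{t-1}+(1-q)(g_t-g_{t-1}),\\
n_t&\colonequals rn_{t-1}+(1-r)\big(g_t+q(g_t-g_{t-1})\big)^2.
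\end{align*}
\item \emph{AdaMax} has $v_t\colonequals\max(qv_{t-1},|g_t|)$ and $h_t\colonequals m_t/(v_t+\eps)$.
\item \emph{Muon} on $[-1,1]$ has $h_t\colonequals\operatorname{sign}(m_t)$. For this method we set $\eps\colonequals0$.
\item \emph{AdamW} has $x_1\in[-4,-2]$ and $x_{t+1}\colonequals\proj_{[-4,-2]}\big(x_t-\alpha_t(h_t+\lambda x_t)\big)$, where $\lambda\geq0$.
\end{itemize}

The next statement implies Theorem \ref{thm:main2}.

\begin{theorem}\label{thm:variants}
Theorem \ref{thm:blocks} holds for each method above, with $N$ depending on the method and its parameters. For AdamW, the endpoints $-4$ and $-2$ replace $-1$ and $1$.
\end{theorem}

\begin{proof}
For the first five methods, only Lemma \ref{lem:run} needs to be checked. In the first four, $h_t$ is a value of $F$. It suffices that the argument of $F$ stays in a fixed compact rectangle in $\R\times(0,\infty)$ and approaches $(g,g^2)$ geometrically along a run, with constants independent of the run. We use \eqref{forget} and write $t=s+j$.

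\emph{Bias correction.} The pair $(\widetilde m_t,\widetilde v_t)$ is a weighted average of the pairs $(g_i,g_i^2)$, so it lies in $[-1,3]\times[1,9]$. Hence $|\widetilde m_t-m_t|\leq3b^t\leq3b^j$ and $|\widetilde v_t-v_t|\leq9q^t\leq9q^j$.

\emph{NAdam.} The numerator lies between $m_t$ and $g$.

\emph{Adan.} For slopes in $\{3,-1\}$ we have $1\leq|g_t+q(g_t-g_{t-1})|\leq7$, so $1-r\leq n_t\leq49$. Also $|d_t|\leq4$. After the first step of a run $g_t-g_{t-1}=0$, so $d_t$ and $n_t-g^2$ are multiplied at each step by $q$ and $r$, respectively.

\emph{AdaMax.} Here $h_t=F(m_t,v_t^2)$ with $1\leq v_t\leq3$. Since $v_{s+j}=\max(q^jv_s,|g|)$, we have $0\leq v_{s+j}^2-g^2\leq9q^{2j}$.

\emph{Muon.} We have $|h_t|\leq1$, and $h_{s+j}=\operatorname{sign}(g)=\phi(g)$ as soon as $4b^j<1$. This gives \eqref{runeq} directly.

\emph{AdamW.} The sequence $h_t+\lambda x_t$ is bounded and is at most $h_t$, so it too has sum at most $-1$ over each period, by \eqref{periodsum}. Lemma \ref{lem:drift}, applied to this sequence and the iterates $x_t+3$, gives $x_t\to-2$. Translating both the domain and the iterates does not change the regret for linear functions, so $R_T=2G_T+o(T)$ as in \eqref{regreteq}.
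\end{proof}

\appendix
\section{Adam with Three-Periodic Slopes}\label{secapp}

Lemma \ref{lem:drift} also shortens the analysis of the original example, because the signs of the individual steps no longer matter. The limiting moments and the perturbation from $a=2$ below are those of \cite[Sections 2 and 3]{hm26}. Our use of Chebyshev's sum identity is a finite counterpart of the correlation argument in \cite[Appendix A]{hm26}.

\begin{theorem}[{\cite[Theorem 5.1]{hm26}}]\label{thm:three}
Assume \eqref{steps}. There is $\delta\in(0,1)$, depending only on $b,q,\eps$, such that on the repeating slopes $2+\delta,-1,-1$, projected Adam has $x_t\to1$ and $R_T/T\to2\delta/3$ from every starting point. The minimum in \eqref{regretdef} is attained at $-1$ for every $T$.
\end{theorem}

\begin{proof}
Consider the repeating slopes $a,-1,-1$ with $a\geq2$. By \eqref{adameq}, $m_t=(1-b)\sum_{i=0}^{t-1}b^ig_{t-i}$, where $0^0=1$, and similarly for $v_t$. Summing geometric series shows that for $j=0,1,2$, as $k\to\infty$,
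\[
m_{3k+1+j}\to M_j\colonequals\frac{(a+1)b^j}{1+b+b^2}-1,\qquad
v_{3k+1+j}\to V_j\colonequals\frac{(a^2-1)q^j}{1+q+q^2}+1.
\]
Let $w_j\colonequals1/(\sqrt{V_j}+\eps)$. Then $(h_t)$ is bounded, and its sums over successive periods tend to $\sum_jM_jw_j$. Since $\sum_jM_j=a-2$, expanding the products gives
\begin{equation}\label{cheb}
3\sum_jM_jw_j=(a-2)\sum_jw_j+\sum_{i<j}(M_i-M_j)(w_i-w_j).
\end{equation}
The last sum is negative, as $M_0>M_1\geq M_2$ and $w_0<w_1\leq w_2$. So \eqref{cheb} is negative at $a=2$, and by continuity at $a=2+\delta$ for some $\delta\in(0,1)$. Lemma \ref{lem:drift} with $L=3$ gives $x_t\to1$. All partial sums $G_T$ are positive and $G_T/T\to\delta/3$, so \eqref{regreteq} finishes the proof.
\end{proof}

\begin{remark}\label{rk:delta}
No fixed $\delta>0$ works for all $b,q$. Indeed, since $V_j\leq a^2$, the first term on the right of \eqref{cheb} is at least $3\delta/(a+\eps)$, while the second tends to $0$ as $b\to1$ or $q\to1$. Once \eqref{cheb} is positive, Lemma \ref{lem:drift} applied to $-h_t$ and $-x_t$ gives $x_t\to-1$, and so $R_T/T\to0$.
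\end{remark}

\end{document}
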